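# The optimal modulus of stability for optimal transport maps under variations of the source density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a target measure on a bounded convex domain in $\mathbb R^n$, $n\ge 2$, with density bounded from below. Berman showed that the optimal transport map, measured in $L^2$ of Lebesgue measure on a bounded source domain, is Hölder continuous with exponent $1/(2^n-1)$ as a function of the source density in $L^2$. We determine how far this can be improved. For every such target with bounded density we construct examples showing that the exponent cannot exceed $1/(2n-2)$, even if the two source densities differ by a multiple of one fixed smooth function. For $n\ge3$ we prove that this exponent is attained, even with the total variation distance in place of the $L^2$-distance. In the plane the optimal modulus for this class of targets is $\sqrt{t\log(1/t)}$. The logarithm is needed for a certain target with density bounded above and below, and it is absent for uniform targets.

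## 1. Introduction

The source measure of an optimal transport problem is rarely matched exactly. Densities are computed by quadrature, small background densities are added to avoid degeneracies, and iterative solvers for the Monge-Ampère equation are stopped when the error in the masses is small. In each case one wants to bound the error in the transport map by the error in the density. The first such bound for arbitrary source densities is due to Berman [B]. Its Hölder exponent decays exponentially with the dimension. In this paper we construct two families of examples which limit the possible improvements of his bound, and we prove that the limits they impose are attained.

### 1.1. Background

We work in the setting of [B]. Let $n\ge2$, let $X$ and $Y$ be bounded open domains in $\mathbb R^n$ with $Y$ convex, and let $\nu$ be a probability measure of the form

$$\nu=1_Y\,g\,dy,\qquad g\in L^1(Y),\qquad g\ge\delta>0. \tag{1.1}$$

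We write $d(X)$ and $d(Y)$ for the diameters and $V(Y)$ for the volume of $Y$. By Brenier's theorem [Br], each probability measure $\mu$ on $X$ determines a Lipschitz convex function $\psi_\mu$ on $\bar Y$, unique up to a constant, with $(\nabla\psi_\mu)_*\nu=\mu$. Set

$$\phi_\mu(x):=\max_{y\in\bar Y}\big(x\cdot y-\psi_\mu(y)\big),\qquad T_\mu:=\nabla\phi_\mu .$$

Then $\phi_\mu$ is the Alexandrov solution of the second boundary value problem

$$g(\nabla\phi)\det(\nabla^2\phi)\,dx=\mu,\qquad (\partial\phi)(X)\subset\bar Y$$

(see [B, Lemma 2.2]). The map $T_\mu$ is defined almost everywhere on $X$. When $\mu=f\,dx$ it is the optimal transport map from $\mu$ to $\nu$, and we also denote it by $T_f$. All norms on $X$ are taken with respect to Lebesgue measure.

For arbitrary probability densities $f_0,f_1\in L^2(X)$, the second inequality of [B, Theorem 1.4] reads

$$\|T_{f_0}-T_{f_1}\|_{L^2(X)}\le C\,\|f_0-f_1\|_{L^2(X)}^{1/(2^n-1)}. \tag{1.2}$$

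If one of the two potentials is uniformly convex, the exponent can be taken to be $1$ [B, Theorem 1.3]. Our question is where, between these two exponents, the truth lies in general.

### 1.2. Lower bounds

The first result shows that the exponent must tend to zero with the dimension, whichever norm is used for $f_0-f_1$.

**Theorem 1.1** (All dimensions). *Let $n\ge2$, let $X,Y,\nu$ be as above, and assume that $g$ is bounded. There exist $\sigma\in C_c^\infty(X)$ and $c,C>0$ with the following property. For every sufficiently small $t>0$ there are smooth positive probability densities $f_0,f_1\le C$ on $X$, depending on $t$, such that*

$$f_1-f_0=t\sigma,\qquad \|T_{f_0}-T_{f_1}\|_{L^1(X)}\ge c\,t^{1/(2n-2)}.$$

In the plane there is a second obstruction, which rules out the endpoint exponent $1/2$.

**Theorem 1.2** (The plane). *Let $X=(-3,3)^2$ and $Y=(-1,1)\times(0,1)$. There exist a target $\nu$ on $Y$ with density between two positive constants, a function $\sigma\in L^\infty(X)$ and $c>0$ with the following property. For every $t$ in a sequence tending to $0$ there are positive probability densities $f_0,f_1\in L^\infty(X)$, depending on $t$, such that*

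$$f_1-f_0=t\sigma,\qquad \|T_{f_0}-T_{f_1}\|_{L^2(X)}\ge c\sqrt{t\log(1/t)}.$$

In Theorem 1.2 we do not claim a bound on $f_0$ that is uniform in $t$.

### 1.3. Sharp quantitative stability

Let $d_{TV}(\mu_0,\mu_1):=\sup_B|\mu_0(B)-\mu_1(B)|$, and for $0\le t\le1$ set

$$\omega_2(t):=\sqrt{t\log(e/t)},\qquad \omega_n(t):=t^{1/(2n-2)}\quad(n\ge3).$$

**Theorem 1.3** (General case). *Let $n\ge 2$ and let $\nu$ satisfy (1.1) on the bounded convex domain $Y$. For all probability measures $\mu_0,\mu_1$ on $X$,*

$$\|T_{\mu_0}-T_{\mu_1}\|_{L^2(X)}\le C\,\omega_n\big(d_{TV}(\mu_0,\mu_1)\big).$$

*The constant $C$ is determined by $n$ and by upper bounds for $d(X)$, $d(Y)$, $1/V(Y)$ and $1/\delta$.*

Since $X$ is bounded, $d_{TV}$ is controlled by every $L^p$-norm of $f_0-f_1$. Hence for $n\ge3$ the optimal exponent in (1.2) is exactly $1/(2n-2)$. This holds for each individual target with bounded density. It remains true with any $L^q$-norm, $1\le q\le2$, on the left and any $L^p$-norm, $1\le p\le\infty$, on the right. For $n=2$, Theorem 1.2 shows that $\omega_2$ cannot be replaced by a modulus which is $o(\omega_2)$.

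The logarithm disappears when the density $g$ is constant.

**Theorem 1.4** (Uniform targets in the plane). *Let $n=2$ and let $\nu$ be the uniform probability measure on the bounded convex domain $Y$. There is a constant $C=C(X,Y)$ such that all probability densities $f_0,f_1$ on $X$ satisfy*

$$\|T_{f_0}-T_{f_1}\|_{L^2(X)}\le C\,\big\|\sqrt{f_0}-\sqrt{f_1}\big\|_{L^2(X)}\le C\,\|f_0-f_1\|_{L^1(X)}^{1/2}.$$

This is sharp by Theorem 1.1. It also shows that, for uniform planar targets, the Lipschitz estimate of [B, Theorem 1.3] holds as soon as $f_0$ is bounded from below on $X$.

### 1.4. Relations to computational geometry

Solvers for the discrete Monge-Ampère equation, such as the damped Newton iteration of [KMT], monitor the errors in the masses of the Laguerre cells. Theorem 1.3 converts the sum of these errors into an $H^1$-bound for the potential, with a constant independent of the point cloud. Theorems 1.1 and 1.2 show that this conversion is optimal. See Section 7.

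### 1.5. Proofs by slicing, scaling and flows

The exponent $1/(2n-2)$ comes from an anisotropic scaling. Replacing $\phi(x_1,x')$ by $\epsilon^2\phi(x_1/\epsilon,x')$ multiplies $\partial_1\phi$ by $\epsilon$ and the Hessian determinant by $\epsilon^{2n-2}$. In Theorem 1.1 we use a potential which is affine on many parallel slabs of thickness $\epsilon$. Adding a density of size $\epsilon^{2n-2}$ destroys this structure.

In Theorem 1.2 a mass of order $t$ is passed through about $\log(1/t)$ scales of a Laguerre tessellation. At each scale it produces a squared error of order $t$. We choose $g$ by solving a flow problem on a directed graph, so that no mass is lost on the way.

The proof of (1.2) in [B] rests on an inequality of Błocki [Bł] from Kähler geometry. Our proof of Theorem 1.3 instead restricts the potentials to lines, first in $Y$ and then in $X$.

### 1.6. Comparison with previous results

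Most work after [B] fixes the source, varies the target, and measures the error against the source measure. The exponents are then independent of the dimension. After [MDC], Delalande and Mérigot [DM] obtained the exponent $1/6$ in $W_1$. Mérigot improved it to the sharp value $1/4$ for bounded source densities (see the account in [F, Section 1.2] and the examples of Letrouit [L]). In $W_2$ the sharp exponent for uniform sources on convex bodies is $1/3$ [O, LM]. Ford [F] lets both marginals vary and proves sharp estimates for optimal plans; his sharpness examples perturb the target.

Closer to (1.2), Caja-Lopez, Delgadino and Kitagawa [CDK] prove Lipschitz stability of the potentials with respect to the $L^2$-distance between non-degenerate densities on uniformly convex domains. The special feature of (1.2) is that it controls the map also where the source has very little mass. Theorem 1.1 shows that this forces the exponent to depend on $n$.

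The best exponent in (1.2) that we can extract from the literature, for large $n$ and bounded $g$, is $1/(2n+2)$. It follows by combining the variance inequality of [DM, Theorem 2.1] with the interpolation inequalities recalled in [B, Section 4.3]. That argument passes through the supremum norm of $\phi_0-\phi_1$. For the Dirichlet problem, the classical Alexandrov estimate bounds this norm with exponent $1/n$ in total variation (see [JTX] for sharp improvements in the non-degenerate case). Even that exponent would only give $1/(2n)$ for the gradients by interpolation. We know of no earlier determination of the optimal exponent in (1.2), and no earlier example of the kind in Theorem 1.2.

Several of our tools have precedents. Restricting differences of convex functions to lines is used in [DM] to prove a reverse Poincaré inequality. The covering argument in Section 3 is the usual proof of Gustin's boxing inequality [G]. Section 6 combines an integration by parts of the type used in [Bł] with the variance inequality of [DM] and an upper bound for $\det\nabla^2(\phi_0-\phi_1)$. The last device is familiar from the classical uniqueness proofs for Minkowski's problem.

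### 1.7. Organization

Section 2 contains background and two inequalities in one variable. Theorem 1.3 is proved first, in Section 3, because both constructions use it or its proof. Theorems 1.1, 1.2 and 1.4 are proved in Sections 4, 5 and 6. Section 7 treats the discrete equation.

## 2. Preliminaries

### 2.1. Convex analytic notions

If $\psi$ is a continuous convex function on a compact convex set, $\psi^*(x)$ denotes the maximum of $x\cdot y-\psi(y)$ over that set. The Monge-Ampère measure of a convex function $\phi$ is $MA(\phi)(B):=|\partial\phi(B)|$, where $|\cdot|$ is Lebesgue measure. We use the following standard facts (see [B, Section 2.1], [Fi] and [Mc, Section 4]).

1. If $\mu$ is supported in $\bar B_R$, then $\psi_\mu$ is $R$-Lipschitz. Conversely, a Lipschitz convex function $\psi$ on $\bar Y$ equals $\psi_\mu$, up to a constant, for $\mu=(\nabla\psi)_*\nu$.
2. We have $\mu(B)=\nu(\partial\phi_\mu(B))$. In particular $MA(\phi_\mu)\ge\mu/\sup g$, with equality when $g$ is constant.
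3. The measure $MA(\phi)$ is weakly continuous under locally uniform convergence of $\phi$. Its absolutely continuous part is $\det(\nabla^2\phi)\,dx$, where the Hessian is taken almost everywhere.
4. If $\mu_j\to\mu$ weakly, with supports in a fixed ball, then the normalized functions $\phi_{\mu_j}$ converge locally uniformly to $\phi_\mu$. Hence $T_{\mu_j}\to T_\mu$ almost everywhere and in $L^2(X)$.

Given continuous convex functions $\psi_0,\psi_1$ on $\bar Y$, we write

$$\phi_i:=\psi_i^*,\qquad v:=\psi_1-\psi_0,\qquad u:=\phi_0-\phi_1,\qquad u_i:=u\circ\nabla\psi_i .$$

Then $\sup|u|\le\sup|v|$. At a point $y\in Y$ where both $\psi_i$ are differentiable, the definition of $\psi_i^*$ gives

$$\begin{aligned}
u_1(y)&=\max_{y'\in\bar Y}\big\{\psi_1(y)+\nabla\psi_1(y)\cdot(y'-y)-\psi_0(y')\big\},\\
u_0(y)&=\min_{y'\in\bar Y}\big\{\psi_1(y')-\psi_0(y)-\nabla\psi_0(y)\cdot(y'-y)\big\}.
\end{aligned}\tag{2.1}$$

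Taking $y'=y$ shows that

$$u_0\le v\le u_1. \tag{2.2}$$

These formulas are also valid in dimension one.

### 2.2. Two inequalities in one variable

A *truncation* is a function $\theta(r)=\min(\max(r,a),b)$ with $a<b$. We write $\mathcal V_I(F)$ for the total variation of a function $F$ on an interval $I$.

**Lemma 2.1.** *Let $\alpha_0,\alpha_1$ be continuous convex functions on a compact interval $I$. Set $w:=\alpha_1-\alpha_0$ and $U:=\alpha_0^*-\alpha_1^*$. Then*

$$\int_{\mathbb R}(U')^2\,dx\le4\int_I|w|\,dp. \tag{2.3}$$

*If the $\alpha_i$ are $R$-Lipschitz and $\theta$ is a truncation, then*

$$\mathcal V_I(\theta(w))^2\le2R\int_I\big(\theta(U(\alpha_1'))-\theta(U(\alpha_0'))\big)\,dp. \tag{2.4}$$

*Proof.* Write $x_i(p):=\alpha_i'(p)$ and $p_i(x):=(\alpha_i^*)'(x)$. These functions are non-decreasing. We only consider interior points $p$ and points $x$ at which all these derivatives exist. At such points $p>p_i(x)$ if and only if $x<x_i(p)$. Hence the function

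$$k(x,p):=1_{\{p>p_1(x)\}}-1_{\{p>p_0(x)\}}=1_{\{x<x_1(p)\}}-1_{\{x<x_0(p)\}}$$

is integrable on $\mathbb R\times I$, and

$$\int_Ik\,dp=p_0(x)-p_1(x)=U'(x),\qquad\int_{\mathbb R}k\,dx=w'(p). \tag{2.5}$$

Let $J_x$ be the open interval with endpoints $p_0(x)$ and $p_1(x)$. Let $\Omega_\pm$ be the union of the $J_x$ with $\pm U'(x)>0$. These two open sets are disjoint. Indeed, $p_1(x)<p<p_0(x)$ and $p_0(\tilde x)<p<p_1(\tilde x)$ would give both $x<\tilde x$ and $\tilde x<x$. Thus

$$\zeta:=\operatorname{dist}(\cdot,\mathbb R\setminus\Omega_+)-\operatorname{dist}(\cdot,\mathbb R\setminus\Omega_-)$$

is $1$-Lipschitz and vanishes at the endpoints of $I$. On $J_x$ it has the sign of $U'(x)$, and $|\zeta|\ge\operatorname{dist}(\cdot,\partial J_x)$. By (2.5),

$$\frac14\int(U')^2dx\le\iint\zeta(p)k(x,p)\,dp\,dx=\int_I\zeta w'\,dp=-\int_I\zeta'w\,dp\le\int_I|w|\,dp.$$

This proves (2.3).

For (2.4), set $F:=\theta(U)$. Then $F'U'=(F')^2$ almost everywhere, and $F'=0$ outside $[-R,R]$. By (2.5) and the Cauchy-Schwarz inequality,

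$$\int_I\big(F(x_1(p))-F(x_0(p))\big)dp=\iint F'(x)k\,dx\,dp=\int(F')^2dx\ge\frac{\mathcal V_{\mathbb R}(F)^2}{2R}.$$

It remains to show that $\mathcal V_I(\theta(w))\le\mathcal V_{\mathbb R}(F)$. By (2.2) and continuity, there is a point $\xi(p)$ between $x_0(p)$ and $x_1(p)$ with $U(\xi(p))=w(p)$. Since $w$ is continuous, it suffices to check that $\xi$ is non-decreasing.

Suppose that $p<q$ and $\xi(q)<\xi(p)$. After interchanging the indices $0$ and $1$ if necessary,

$$x_0(q)\le\xi(q)<\xi(p)\le x_1(p).$$

Then $w'\ge x_1(p)-x_0(q)>0$ on $(p,q)$, and $U'\ge q-p>0$ on $(\xi(q),\xi(p))$. This gives the contradiction

$$w(p)<w(q)=U(\xi(q))<U(\xi(p))=w(p).\qquad\square$$

## 3. Proof of Theorem 1.3

After a translation, $X\subset B_R$, where $R$ is an upper bound for $d(X)$. Set $\psi_i:=\psi_{\mu_i}$ and $t:=d_{TV}(\mu_0,\mu_1)$, and use the notation of Section 2.1. We add a constant to $\psi_1$ so that $0$ is a median of $v$ for Lebesgue measure on $Y$. The function $v$ is $2R$-Lipschitz and vanishes somewhere, so

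$$\sup|u|\le\sup|v|\le2R\,d(Y). \tag{3.1}$$

In this section, constants depend only on the quantities listed in Theorem 1.3.

### 3.1. The key analytic inequality

Let $I$ be the projection of $\bar Y$ onto the first coordinate axis, and define

$$M(p):=\max\{|v(y)|:\ y\in\bar Y,\ y_1=p\},\qquad p\in I.$$

**Proposition 3.1.** *For every $s>0$,*

$$|\{p\in I:\ M(p)>s\}|\le C\,t\,s^{1-n}.$$

We prepare the proof with two lemmas. For a unit vector $e$ and $z\in e^\perp$, let $L_{e,z}$ be the chord $\bar Y\cap(z+\mathbb Re)$.

**Lemma 3.2.** *Let $\theta$ be the truncation to $[a,b]$. For every unit vector $e$,*

$$\int_{e^\perp}\mathcal V_{L_{e,z}}(\theta(v))^2\,dz\le\frac{2R}\delta\int\theta(u)\,(\mu_1-\mu_0)\le\frac{2R}\delta(b-a)\,t.$$

*Proof.* Apply (2.4) to the restrictions $\alpha_i$ of $\psi_i$ to a chord. The quantities $U(\alpha_i')$ are given by (2.1), with $y'$ confined to the chord. Hence $U(\alpha_1')\le u_1$ and $U(\alpha_0')\ge u_0$ wherever both $\psi_i$ are differentiable. By Fubini's theorem the left-hand side of the lemma is at most

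$$2R\int_Y\big(\theta(u_1)-\theta(u_0)\big)\,dy.$$

The integrand is non-negative by (2.2), so we may replace $dy$ by the larger measure $\nu/\delta$. Since $(\nabla\psi_i)_*\nu=\mu_i$, this gives the first inequality. The second holds because $a\le\theta\le b$. $\square$

**Lemma 3.3.** *For every $s>0$,*

$$\int_{\{s<v<2s\}}|\nabla v|\,dy\le Ct.$$

*Proof.* For $y\in Y$, let $G(y)\subset S^{n-1}$ be the set of directions $e$ such that $y+\mathbb Re$ meets the compact set $\{v\le0\}$. That set has volume at least $V(Y)/2$. Polar coordinates at $y$ show that $G(y)$ has measure at least $nV(Y)/(2d(Y)^n)$. A set of this measure cannot lie mostly in a thin band around an equator. Hence

$$\int_{G(y)}|e\cdot\xi|\,de\ge c|\xi|\qquad\text{for all }\xi\in\mathbb R^n.$$

Let $\theta$ be the truncation to $[0,2s]$, and abbreviate $\mathcal V:=\mathcal V_{L_{e,z}}(\theta(v))$. If $v(y)>s$ and $e\in G(y)$, then $\mathcal V\ge s$ for the chord through $y$ in direction $e$. Therefore

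$$c\int_{\{s<v<2s\}}|\nabla v|\,dy\le\int_{S^{n-1}}\int_{e^\perp}\mathcal V\,1_{\{\mathcal V\ge s\}}\,dz\,de\le\frac1s\int_{S^{n-1}}\int_{e^\perp}\mathcal V^2\,dz\,de.$$

By Lemma 3.2 the right-hand side is at most $Ct$. $\square$

*Proof of Proposition 3.1.* By Lemma 3.3 and the coarea formula, there is $s'\in(s,2s)$ such that the set $A:=\{v>s'\}$ has relative perimeter

$$\operatorname{Per}(A;Y)\le Ct/s.$$

Let $y\in\bar Y$ satisfy $v(y)\ge3s$, and set $D_r:=Y\cap B(y,r)$. The ratio $|A\cap D_r|/|D_r|$ is continuous in $r$. It equals $1$ for $r\le s/(2R)$ and is at most $1/2$ for $r=d(Y)$. Choose $r=r(y)\in[s/(2R),d(Y)]$ for which it equals $1/2$.

On a bounded convex domain $D$, a function $F$ of bounded variation and mean zero satisfies $\|F\|_{L^1(D)}\le\frac12 d(D)\,|DF|(D)$ [AD]. Applied to $1_A-\frac12$ on $D_r$, this gives $|D_r|/2\le r\operatorname{Per}(A;D_r)$. By convexity of $Y$ we also have $|D_r|\ge(r/d(Y))^nV(Y)$. Thus

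$$r^{n-1}\le C\operatorname{Per}(A;D_r).$$

Vitali's covering lemma provides disjoint balls $B(y_j,r_j)$ of this kind whose fivefold dilates cover $\{v\ge3s\}$. Since $r_j\ge s/(2R)$,

$$\sum_jr_j\le(2R/s)^{n-2}\sum_jr_j^{n-1}\le Cs^{2-n}\operatorname{Per}(A;Y)\le Cts^{1-n}.$$

The projection of $\{v\ge3s\}$ to the first axis has length at most $10\sum r_j$. Interchanging $\mu_0$ and $\mu_1$ gives the same bound for $\{v\le-3s\}$. Replacing $s$ by $s/3$ finishes the proof. $\square$

### 3.2. Conclusion of the proof of Theorem 1.3

Write $x=(x_1,x')$ and fix $x'\in\mathbb R^{n-1}$. For $p\in I$ set

$$\alpha_i(p):=\min\{\psi_i(p,y')-x'\cdot y':\ (p,y')\in\bar Y\}.$$

These functions are finite, convex and lower semicontinuous on $I$, hence continuous. They satisfy

$$\alpha_i^*=\phi_i(\cdot,x'),\qquad|\alpha_1-\alpha_0|\le M. \tag{3.2}$$

By (2.3), (3.1) and Proposition 3.1,

$$\int_{\mathbb R}|\partial_1u(x_1,x')|^2dx_1\le4\int_IM\,dp\le4\int_0^{2Rd(Y)}\min\{d(Y),\,Cts^{1-n}\}\,ds.$$

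Splitting the last integral at $s=t^{1/(n-1)}$ shows that it is at most $Ct^{1/(n-1)}$ if $n\ge3$, and at most $Ct\log(e/t)$ if $n=2$. We integrate over $|x'|\le R$ and repeat the argument for the other coordinates. This gives $\int_X|\nabla u|^2dx\le C\omega_n(t)^2$. $\square$

## 4. Sharpness of the exponent: proof of Theorem 1.1

Translating and dilating $X$ and $Y$ only changes the constants. We may therefore assume that $B_{20}\subset Y\subset B_{R_0}$ and $\bar B_{R_0+4}\subset X$ for some $R_0$. Let $\Lambda:=\sup g$, and write

$$t=\epsilon^{2n-2}.$$

### 4.1. The construction

Define $q(\xi):=\xi(1-\xi)/2$ on $[0,1]$, and extend $q$ to $\mathbb R$ by $q(\xi+1)=-q(\xi)$. Then $q$ is $2$-periodic and $C^{1,1}$, with $|q|,|q'|,|q''|\le1$. The function

$$H(\xi):=\xi^2/2+q(\xi)$$

is convex, and it is affine on $[0,1]$.

Fix a smooth function $\eta:\mathbb R^{n-1}\to[0,1]$ with $\eta=0$ for $|x'|\le2$ and $\eta=1$ for $|x'|\ge3$. Set $\chi:=1-\eta^2$ and $A_0:=4\sup|\nabla\eta|^2+\sup\|\nabla^2\chi\|$. Define

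$$\Phi(x):=\frac{x_1^2}2+\epsilon^2\chi(x')\,q\Big(\frac{x_1}\epsilon\Big)+A_0\epsilon^2(|x'|-1)_+^2+(|x'|-3)_+^2 .$$

**Lemma 4.1.** *For small $\epsilon$ the function $\Phi$ is convex and $C^{1,1}$, with $\nabla^2\Phi\le CI$ uniformly in $\epsilon$. Moreover, $\nabla^2\Phi\ge I/2$ on $\{|x'|>4\}$, $\nabla\Phi(B_6)\subset Y$, and $(\nabla\Phi)^{-1}(\bar Y)$ is a compact subset of $X$.*

*Proof.* The Hessian of the first two terms, evaluated on a vector $(\xi_1,\xi')$, is

$$(1+\chi q'')\xi_1^2-4\epsilon q'\eta\,\xi_1\,\nabla\eta\cdot\xi'+\epsilon^2q\,\nabla^2\chi(\xi',\xi').$$

Since $1+\chi q''\ge\eta^2$, this is at least $-A_0\epsilon^2|\xi'|^2$. It is non-negative where $|x'|\le2$. The function $(|x'|-1)_+^2$ is convex, and its Hessian in $x'$ is at least the identity for $|x'|\ge2$. Hence $\Phi$ is convex. The two Hessian bounds can be read off from the formula for $\Phi$. Finally, for small $\epsilon$ we have $|\nabla\Phi|\le13$ on $B_6$ and $|\nabla\Phi(x)|\ge|x|-4$ everywhere. $\square$

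Let $\psi_0$ be the restriction to $\bar Y$ of the Legendre transform of $\Phi$. By the area formula, $(\nabla\psi_0)_*\nu$ has density

$$f_0=(1_Yg)(\nabla\Phi)\det\nabla^2\Phi .$$

This density has compact support in $X$ and is bounded uniformly in $\epsilon$. It is at least $2^{-n}\delta$ on $B_6\cap\{|x'|>4\}$. Also $\phi_0=\Phi$ on $B_6$, because $\nabla\Phi(B_6)\subset Y$.

Let $Q:=\{|x_1|<2,\ |x'|<1\}$. Fix, independently of $\epsilon$, a function $\sigma\in C_c^\infty(B_6)$ with

$$\int\sigma\,dx=0,\qquad\sigma\ge1\ \text{on }Q,\qquad\sigma\ge0\ \text{on }\{|x'|\le5\}.$$

For small $t$ the function $f_1:=f_0+t\sigma$ is a probability density. Let $\psi_1$ and $\phi_1$ be its potentials, normalized as in Section 3. By point 2 of Section 2.1,

$$MA(\phi_1)\ge\Lambda^{-1}\epsilon^{2n-2}\,dx\quad\text{on }Q. \tag{4.1}$$

### 4.2. Conclusion of the proof of Theorem 1.1

We claim that $\|\nabla u\|_{L^1(Q)}\ge c\epsilon$ for all small $\epsilon$. Suppose instead that $\|\nabla u\|_{L^1(Q)}=o(\epsilon)$ along a sequence $\epsilon\to0$.

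*Step 1: choice of a slab.* Since $d_{TV}(f_0dx,f_1dx)\le C\epsilon^{2n-2}$, Proposition 3.1 gives a constant $A$, independent of $\epsilon$, such that

$$|\{M>A\epsilon^2\}|\le1/2.$$

There are at least $1/(2\epsilon)$ points $a\in2\epsilon\mathbb Z\cap[-1,1]$, and the intervals $(a-\epsilon,a+\epsilon)$ are disjoint. So at least $1/(4\epsilon)$ of these intervals contain a point where $M\le A\epsilon^2$. The slabs $\{|x_1-a|<6\epsilon\}$ have bounded overlap. We can therefore choose $a$ and $\beta\in(-1,1)$ with

$$M(a+\epsilon\beta)\le A\epsilon^2,\qquad\int_{Q\cap\{|x_1-a|<6\epsilon\}}|\partial_1u|\,dx=o(\epsilon^2). \tag{4.2}$$

*Step 2: rescaling.* Set $D:=(-6,6)\times\{|x'|<1\}$ and

$$h_i(\xi,x'):=\epsilon^{-2}\big(\phi_i(a+\epsilon\xi,x')-a^2/2-a\epsilon\xi\big).$$

These functions are convex on $\mathbb R^n$, and $h_0(\xi,x')=H(\xi)$ on $D$. From (4.1) and (4.2) we obtain

$$MA(h_1)\ge\Lambda^{-1}d\xi\,dx'\ \text{ on }D,\qquad\int_D|\partial_\xi h_1-H'|\to0. \tag{4.3}$$

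By (3.2), $\alpha_i(p)=\sup_{x_1}(px_1-\phi_i(x_1,x'))$. Taking $p=a+\epsilon\beta$ and using (4.2), we get for every $x'$

$$\Big|\inf_{\xi\in\mathbb R}\big(h_1(\xi,x')-\beta\xi\big)-\inf_{\xi\in\mathbb R}\big(h_0(\xi,x')-\beta\xi\big)\Big|\le A. \tag{4.4}$$

*Step 3: compactness.* Call a point $x'$ in the unit ball *good* if $h_1(\cdot,x')-H$ has oscillation at most $1$ on $[-6,6]$. By (4.3), the measure of the set of points which are not good tends to zero.

The function $H(\xi)-\beta\xi$ vanishes at $0$ and is at least $11$ at $\pm6$. By convexity, for good $x'$ both infima in (4.4) are attained in $(-6,6)$. It follows that $|h_1(\cdot,x')-H|\le A+1$ on that interval.

Thus the convex functions $h_1$ are uniformly bounded on subsets of $D$ whose complements have measure tending to zero. This makes them locally uniformly bounded on $D$. Indeed, for small $\epsilon$, every point $x$ of a given compact subset is the midpoint of two points of the set where the bound holds. There is also a point $z$ such that $z$ and $(x+z)/2$ both lie in that set. Convexity then bounds $h_1(x)$ from above and from below.

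A subsequence converges locally uniformly to a convex function $h$ on $D$. By (4.3), it satisfies $MA(h)\ge\Lambda^{-1}d\xi\,dx'$ and $\partial_\xi h=H'$. But $H'$ is constant on $(0,1)$. So the subgradient image of $(0,1)\times\{|x'|<1\}$ lies in a hyperplane, and $MA(h)$ vanishes on this set. This contradiction proves the claim.

It remains to make the densities smooth and positive. For fixed $t$, mollify $f_0$ and mix it with a small multiple of the uniform density on $X$, keeping $f_1:=f_0+t\sigma$. The density $f_1$ is positive, since the original $f_0$ is at least $2^{-n}\delta$ near the closure of $\{\sigma<0\}$. The uniform upper bounds are preserved. By point 4 of Section 2.1, the two maps change by arbitrarily little in $L^1(X)$. $\square$

## 5. Sharpness of the logarithm: proof of Theorem 1.2

In this section $X=(-3,3)^2$ and $Y=(-1,1)\times(0,1)$. The letter $K$ denotes a large integer, and

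$$m:=32^{-2K}.$$

All constants, including those implicit in $\asymp$ and $O(\cdot)$, are independent of $K$ and of the indices $j,k$. We first construct an example whose target depends on $K$.

**Proposition 5.1.** *There are bounded probability densities $\rho_0,\rho_1$ on $X$ and a constant $C_0$ with the following property. For each large $K$ there exist convex functions $\psi_0,\psi_1$ on $\bar Y$, with gradients in $[-2,2]^2$, and a function $g_K$ on $Y$ with $1\le g_K\le C_0$, such that:*

*(i) $\psi_0=\psi_1=0$ outside the strip $S_K:=\{y_2<C_0\,16^{-K}\}$;*

*(ii) $(\nabla\psi_i)_*(g_K\,dy)=\gamma+\beta\rho_i\,dx$ for $i=0,1$, where $\gamma$ is a finitely supported measure and $\beta\asymp m$;*

*(iii) $\|\nabla\psi_0^*-\nabla\psi_1^*\|_{L^2(X)}^2\ge cKm$.*

### 5.1. A family of tessellations

Set $z_k:=1-32^{-k}$ for $0\le k<K$, and $z_K:=1$, $z_{-k}:=-z_k$. For $-K<k\le K$ let $I_k:=[z_{k-1},z_k]$.

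Let $P$ be the even continuous function on $[-1,1]$ with $P(0)=1$ and slope $32^{2k-1}$ on $I_k$ for $k\ge1$. It is convex, and $P(z_k)=32^k$ for $0\le k<K$. Let $\ell_k$ be the affine function equal to $P$ on $I_k$, and let $s_k$ be its slope. With $\lambda_k=\lambda_{1-k}:=32^k$ for $k\ge1$, we have

$$|I_k|\asymp\lambda_k^{-1},\qquad P\asymp\lambda_k\ \text{on }I_k,\qquad s_{k+1}-s_k\asymp\lambda_k^2. \tag{5.1}$$

For $1\le k\le K$ and $0\le j\le K$ define

$$a_{kj}:=\begin{cases}16\lambda_k&\text{if }k<K\text{ and }k+j\text{ is even},\\ \lambda_k&\text{otherwise},\end{cases}\qquad a_{1-k,j}:=-a_{kj}.$$

Whenever the indices are in range,

$$|a_{kj}|\asymp\lambda_k,\qquad a_{k+1,j}-a_{kj}\asymp\lambda_k,\qquad|8a_{kj}-a_{k,j+1}|\asymp\lambda_k, \tag{5.2}$$

and

$$\operatorname{sign}(8a_{kj}-a_{k,j+1})=\begin{cases}-1&k=1-K,\\(-1)^{k+j}&1-K<k<K,\\+1&k=K.\end{cases} \tag{5.3}$$

Let $\epsilon>0$ be a small absolute constant. For $|\tau|\le\epsilon$ define the convex functions

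$$P_j^\tau:=\max_k\big(\ell_k+\tau4^{-j}a_{kj}\big),\qquad\Psi^\tau(y):=\max\Big\{0,\ \max_{0\le j\le K}\big(m2^{-j}P_j^\tau(y_1)-4^{-j}y_2\big)\Big\}.$$

They have the symmetry $\Psi^{-\tau}(y_1,y_2)=\Psi^\tau(-y_1,y_2)$. We now describe the cells on which $\Psi^\tau$ is affine.

Consecutive affine pieces of $P_j^\tau$ cross at

$$z_{kj}^\tau=z_k-\tau4^{-j}\,\frac{a_{k+1,j}-a_{kj}}{s_{k+1}-s_k},\qquad-K<k<K. \tag{5.4}$$

The quotient is positive and comparable to $\lambda_k^{-1}$. For small $\epsilon$, each node therefore moves by less than a third of the length of either adjacent interval. So the points (5.4) are the break points of $P_j^\tau$, and

$$P_j^\tau=(1+O(\epsilon4^{-j}))P.$$

We also set $z_{\pm K,j}^\tau:=\pm1$.

For fixed $y_1$, the terms with indices $j$ and $j+1$ in $\Psi^\tau$ cross at $y_2=b_j^\tau(y_1)$, and the last term vanishes at $y_2=b_K^\tau(y_1)$, where

$$b_j^\tau=\tfrac23m2^j\big(2P_j^\tau-P_{j+1}^\tau\big)\quad(j<K),\qquad b_K^\tau=m2^KP_K^\tau .$$

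Thus $b_j^0=\frac23m2^jP$ for $j<K$, and

$$b_j^\tau=(1+O(\epsilon4^{-j}))\,b_j^0\qquad(0\le j\le K). \tag{5.5}$$

Set $b_{-1}^\tau:=0$. We fix $\epsilon$ so small that, in addition,

$$b_j^\tau-b_{j-1}^{\tau'}\asymp m2^jP\qquad\text{for all }|\tau|,|\tau'|\le\epsilon. \tag{5.6}$$

We have $b_K^\tau\le Cm2^K32^K=C16^{-K}$, which is less than $1$ for large $K$. Up to a null set, $Y$ is therefore divided into the top region $\{y_2>b_K^\tau\}$, where $\Psi^\tau=0$, and the cells

$$C_{kj}^\tau=\{z_{k-1,j}^\tau<y_1<z_{kj}^\tau,\ \ b_{j-1}^\tau(y_1)<y_2<b_j^\tau(y_1)\}.$$

On $C_{kj}^\tau$ the gradient of $\Psi^\tau$ is $x_{kj}:=(m2^{-j}s_k,-4^{-j})$, which does not depend on $\tau$. We call $k$ the column and $j$ the row. From now on the superscripts $\pm$ stand for $\tau=\pm\epsilon$.

### 5.2. Balancing the masses

Consider the directed graph with vertices $(k,j)$, $-K<k\le K$, $0\le j\le K$, and the following arrows.

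* Horizontal arrows go from $(k,j)$ to $(k+1,j)$.
* One vertical arrow joins $(k,j)$ and $(k,j+1)$. It points to $(k,j)$ if the sign (5.3) is positive, and to $(k,j+1)$ otherwise.

For an arrow $e$ from a vertex $\mathsf a$ to a vertex $\mathsf b$, let $j(e)$ be the smaller of their row indices, and set

$$E_e:=C_{\mathsf a}^-\cap C_{\mathsf b}^+.$$

These sets are pairwise disjoint. Let $d_{kj}:=|C_{kj}^+|-|C_{kj}^-|$.

**Lemma 5.2.** *We have $|E_e|\ge cm2^{-j(e)}$ for every arrow $e$. Moreover,*

$$|d_{kj}|\le Cm2^{-j},\qquad\sum_{k,j}d_{kj}=0,\qquad\Big|\sum_{k'\le k}\sum_jd_{k'j}\Big|\le Cm\quad\text{for every }k.$$

*Proof.* For the horizontal arrow leaving $(k,j)$, the set $E_e$ contains

$$\{z_{kj}^+<y_1<z_{kj}^-,\ \ \max_\pm b_{j-1}^\pm<y_2<\min_\pm b_j^\pm\}.$$

By (5.4) and (5.6), this region has width $\asymp4^{-j}\lambda_k^{-1}$ and height $\asymp m2^j\lambda_k$.

Next consider the vertical arrow joining $(k,j)$ and $(k,j+1)$. Over the middle third of $I_k$,

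$$b_j^+-b_j^-=\tfrac13\epsilon m2^{-j}(8a_{kj}-a_{k,j+1}).$$

By our choice of orientation, the region between these two graphs lies in $E_e$. Its area is $\asymp m2^{-j}$ by (5.1) and (5.2).

The cell $C_{kj}^0$ has area $\asymp m2^j$. By (5.4) and (5.5), the relative change of this area for $|\tau|\le\epsilon$ is $O(4^{-j})$. This gives the bound on $d_{kj}$. The two top regions are mirror images of each other, so the $d_{kj}$ sum to zero.

Finally, fix $k<K$. Compare the union of the cells $C_{k'j}^\pm$, $k'\le k$, with the set $\{y\in Y:\ y_1<z_k,\ y_2<b_K^\pm\}$. In row $j$ the two sets differ only between the lines $y_1=z_k$ and $y_1=z_{kj}^\pm$, in a region of area $O(m2^{-j})$. These areas sum to $O(m)$. Also

$$\int_{-1}^1|b_K^+-b_K^-|\,dy_1\le Cm2^{-K}\int_{-1}^1P\,dy_1\le CmK2^{-K}\le Cm.$$

This proves the last bound. $\square$

A *flow* assigns a real number $F_e$ to each arrow. Its *net inflow* at a vertex is the sum over the incoming arrows minus the sum over the outgoing ones. Let $\mathsf l:=(1-K,0)$ and $\mathsf r:=(K,0)$ be the two ends of row $0$.

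**Lemma 5.3.** *There are a number $\beta$ with $m\le\beta\le Cm$ and a flow $F$ with $0\le F_e\le C|E_e|$ whose net inflow at each vertex $\mathsf a$ is*

$$-d_{\mathsf a}+\beta\,(1_{\mathsf a=\mathsf r}-1_{\mathsf a=\mathsf l}).$$

*Proof.* The vertical arrows and the horizontal arrows of row $0$ form a spanning tree. Since $\sum d_{\mathsf a}=0$, there is a flow $F'$, supported on this tree, with net inflow $-d_{\mathsf a}$ at each vertex. For an arrow $e$ of the tree, $|F_e'|$ is the absolute value of the sum of $d_{\mathsf a}$ over either component of the tree with $e$ removed.

For a vertical arrow between rows $j$ and $j+1$ in column $k$, one such sum is $\sum_{j'>j}d_{kj'}$. For a horizontal arrow it is the last sum in Lemma 5.2. In both cases

$$|F_e'|\le Cm2^{-j(e)}.$$

We next define directed paths from $\mathsf l$ to $\mathsf r$. By (5.3), the arrows in the first column lead away from row $0$, and those in the last column lead towards it.

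* For $0\le j\le K$, the *straight path* follows the first column to row $j$, runs along row $j$, and returns along the last column.
* For $0\le j<K$, the *zigzag path* follows the first column to row $j$ or $j+1$, whichever contains the tail of the arrow between these rows in the second column. It then moves to the right, using the arrow between rows $j$ and $j+1$ in every intermediate column. This is possible because the orientations (5.3) alternate with $k$. It returns along the last column.

Send an amount $2^{-j}$ along each path with index $j$, and let $F''$ be the resulting flow. Every arrow $e$ lies on a path with index $j(e)$ or $j(e)+1$. It lies on no path with index less than $j(e)-1$. Hence

$$F_e''\asymp2^{-j(e)}\quad\text{for all }e.$$

The total amount $W$ sent from $\mathsf l$ to $\mathsf r$ satisfies $1\le W\le4$. For a sufficiently large absolute constant $A\ge1$, the flow $F:=F'+AmF''$ satisfies $0\le F_e\le Cm2^{-j(e)}$. By Lemma 5.2 it has the required properties, with $\beta=AmW$. $\square$

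### 5.3. Conclusion of the proof of Proposition 5.1

Set

$$g_K:=1+\sum_e\frac{F_e}{|E_e|}1_{E_e}.$$

This function is bounded by an absolute constant. For an arrow $e$ from $\mathsf a$ to $\mathsf b$, the extra mass $F_e$ on $E_e$ is sent to $x_{\mathsf a}$ by $\nabla\Psi^-$ and to $x_{\mathsf b}$ by $\nabla\Psi^+$. Lemma 5.3 therefore gives

$$(\nabla\Psi^+)_*(g_Kdy)-(\nabla\Psi^-)_*(g_Kdy)=\beta(\delta_{x_{\mathsf r}}-\delta_{x_{\mathsf l}}). \tag{5.7}$$

The points $x_{\mathsf r}=(1/32,-1)$ and $x_{\mathsf l}=(-1/32,-1)$ do not depend on $K$.

We now spread out the two atoms in (5.7). Both cells $C_{\mathsf r}^\pm$ contain the square $(1-2r,1)\times(0,2r)$, where $r=c_1\sqrt m$ and $c_1\in(0,1)$ is a small absolute constant. The function

$$\zeta(y):=\frac1{2r}\Big((y_1-1+r)_+^2+(r-y_2)_+^2-r^2\Big)_+$$

is convex. The set $G:=\{y\in Y:\zeta>0\}$ lies in $(1-r,1)\times(0,r)$ and has area $(1-\pi/4)r^2$. On $G$ the map $\nabla\zeta$ is an affine bijection onto

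$$G_0:=\{\xi\in(0,1)\times(-1,0):\ |\xi|>1\}.$$

Let $\rho_1$ be the uniform probability density on $x_{\mathsf r}+G_0$. Let $\check\zeta$, $\check G$ and $\rho_0$ be the reflections of $\zeta$, $G$ and $\rho_1$ in the vertical axis.

Redefine $g_K$ on $G\cup\check G$ to be the constant $\beta/|G|$, which lies between $1$ and an absolute constant. This does not affect (5.7), because $\nabla\Psi^+=\nabla\Psi^-$ there. Set

$$\psi_0:=\Psi^-+\check\zeta,\qquad\psi_1:=\Psi^++\zeta .$$

Adding $\zeta$ replaces the mass $\beta\delta_{x_{\mathsf r}}$ in the push-forward by $\beta\rho_1dx$. Adding $\check\zeta$ replaces $\beta\delta_{x_{\mathsf l}}$ by $\beta\rho_0dx$. By (5.7) the remaining atomic parts coincide, which proves (ii). Property (i) follows from $b_K^\pm\le C16^{-K}$. The gradients of $\psi_0$ and $\psi_1$ lie in $[-2,2]\times[-2,0]$.

To prove (iii), let $-3<x_2<-2$. Since $\partial_2\psi_i\ge-2$, the maximum of $x\cdot y-\psi_i(y)$ is attained on the side $y_2=0$. On that side, near the break points (5.4), we have $\psi_0=mP_0^-$ and $\psi_1=mP_0^+$. Hence for $-K<k<K$ and $ms_k<x_1<ms_{k+1}$,

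$$\nabla\psi_0^*(x)=(z_{k0}^-,0),\qquad\nabla\psi_1^*(x)=(z_{k0}^+,0).$$

By (5.1) and (5.4),

$$\int_X|\nabla\psi_0^*-\nabla\psi_1^*|^2dx\ge\sum_{-K<k<K}m(s_{k+1}-s_k)\,|z_{k0}^+-z_{k0}^-|^2\ge cKm.\qquad\square$$

### 5.4. Conclusion of the proof of Theorem 1.2

Let $K$ run through the sufficiently large powers of $5$. Define $g_\infty:=g_K$ on each set $Y\cap(S_K\setminus S_{5K})$, and $g_\infty:=1$ on the rest of $Y$. Let $\nu$ be the probability measure proportional to $g_\infty dy$. Its density lies between two positive constants.

Fix one such $K$, with the functions $\psi_0,\psi_1$ of Proposition 5.1. Let $\tilde g$ equal $g_K$ on $S_K$ and $g_\infty$ elsewhere, and let $\tilde\nu$ be the probability measure proportional to $\tilde g\,dy$. By (i), changing the density outside $S_K$ only changes the common atom at the origin in (ii). Thus

$$\mu_i:=(\nabla\psi_i)_*\tilde\nu=\tilde\gamma+t\rho_i\,dx,\qquad t\asymp m,$$

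where $\tilde\gamma$ is a finitely supported positive measure on $X$.

The functions $\tilde g$ and $g_\infty$ differ only on $Y\cap S_{5K}$, whose area is $O(16^{-5K})=O(m^2)$. Hence

$$d_{TV}\big(\mu_i,(\nabla\psi_i)_*\nu\big)\le Cm^2.$$

For the target $\nu$, the map associated with the source $(\nabla\psi_i)_*\nu$ is $\nabla\psi_i^*$. Theorem 1.3, applied with this target, gives

$$\|T_{\mu_i}-\nabla\psi_i^*\|_{L^2(X)}\le C\omega_2(Cm^2)=o(\sqrt m).$$

Since $K\asymp\log(1/t)$, property (iii) yields

$$\|T_{\mu_0}-T_{\mu_1}\|_{L^2(X)}\ge c\sqrt{t\log(1/t)}.$$

Finally, replace $\tilde\gamma$ by a bounded positive density on $X$ of the same mass. If it is close enough to $\tilde\gamma$ in the weak topology, the lower bound persists with $c/2$ in place of $c$, by point 4 of Section 2.1. This proves the theorem, with $\sigma=\rho_1-\rho_0$. $\square$

## 6. Uniform targets in the plane: proof of Theorem 1.4

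Let $\phi_Y$ be the support function of $Y$. Let $\mathcal C$ be the class of convex functions $\phi$ on $\mathbb R^2$ such that $\phi-\phi_Y$ is bounded. These functions are Lipschitz, and their Monge-Ampère measures have total mass $V(Y)$.

We use the notation and normalization of Section 3, with $\mu_i=f_i\,dx$. We also assume that $\psi_0$ vanishes somewhere, so that $|\phi_i-\phi_Y|\le C$. Set

$$\mathcal H:=\|\sqrt{f_0}-\sqrt{f_1}\|_{L^2(X)},\qquad\mathcal I:=\int u\,(\mu_1-\mu_0)=\int(u_1-u_0)\,\nu\ge0.$$

Since $(\sqrt{f_0}-\sqrt{f_1})^2\le|f_0-f_1|$, the theorem follows from the next two lemmas.

**Lemma 6.1.** $\displaystyle\int_X|\nabla u|^2dx\le C(\mathcal I+\mathcal H^2)$.

*Proof.* For smooth functions write

$$[\phi,b]:=\phi_{11}b_{22}+\phi_{22}b_{11}-2\phi_{12}b_{12},\qquad\mathcal E_\phi(a,b):=\langle(\operatorname{cof}\nabla^2\phi)\nabla a,\nabla b\rangle,$$

where double subscripts denote second derivatives. The bracket is symmetric and equals $\operatorname{div}((\operatorname{cof}\nabla^2\phi)\nabla b)$. For smooth $\phi,\tilde\phi\in\mathcal C$ it is integrable, since $0\le[\phi,\tilde\phi]\le\det\nabla^2(\phi+\tilde\phi)$.

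Let $\phi\in\mathcal C$ be smooth, and let $a$ and $b$ be differences of smooth elements of $\mathcal C$. We claim that

$$\int_{\mathbb R^2}a\,[\phi,b]\,dx=-\int_{\mathbb R^2}\mathcal E_\phi(a,b)\,dx. \tag{6.1}$$

Take cut-off functions $\chi_r$, equal to $1$ on $B_r$ and supported in $B_{2r}$, with $|\nabla\chi_r|\le2/r$. Since $\phi$ is convex and Lipschitz,

$$\int\mathcal E_\phi(\chi_r,\chi_r)\le\frac4{r^2}\int_{B_{2r}}\Delta\phi\le\frac Cr.$$

Integrating $\chi_r^2a[\phi,a]$ by parts and using the Cauchy-Schwarz inequality for $\mathcal E_\phi$ shows that $\int\mathcal E_\phi(a,a)<\infty$. The same holds for $b$. Now integrate $\chi_r^2a[\phi,b]$ by parts. The term containing $\nabla\chi_r$ is $O(r^{-1/2})$, and (6.1) follows.

By (6.1) and linearity, $\int a[\phi,b]$ is symmetric in $a$ and $b$ also when $\phi$ is a difference of smooth elements of $\mathcal C$.

Let $h\in\mathcal C$ be the convolution of $\phi_Y$ with a Gaussian. It is smooth and has positive definite Hessian. Set $\bar\phi:=(\phi_0+\phi_1)/2$, $w:=\bar\phi-h$ and

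$$\kappa:=2MA(\phi_0)+2MA(\phi_1)-4MA(\bar\phi).$$

Suppose first that $\phi_0,\phi_1$ are arbitrary smooth elements of $\mathcal C$. Then $[u,u]\,dx=2\kappa$ and $[\bar\phi,u]\,dx=MA(\phi_0)-MA(\phi_1)$. The symmetry above gives $\int u[u,w]=\int w[u,u]$. Hence

$$c\int_X|\nabla u|^2dx\le\int\mathcal E_h(u,u)\,dx=\int u\,\big(MA(\phi_1)-MA(\phi_0)\big)+2\int w\,\kappa. \tag{6.2}$$

The inequality between the outer terms extends to our potentials by mollification. Indeed, the mollified functions converge uniformly on $\mathbb R^2$. Their Monge-Ampère measures converge against bounded continuous functions, since no mass is lost in the limit.

The first term on the right of (6.2) equals $V(Y)\mathcal I$. By points 2 and 3 of Section 2.1 and Minkowski's determinant inequality,

$$4MA(\bar\phi)\ge V(Y)\big(\sqrt{f_0}+\sqrt{f_1}\big)^2dx.$$

Therefore $\kappa\le V(Y)(\sqrt{f_0}-\sqrt{f_1})^2dx$. As $\kappa$ has total mass zero, $|\kappa|(\mathbb R^2)\le2V(Y)\mathcal H^2$. Since $|w|\le C$, the lemma follows. $\square$

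**Lemma 6.2.** $\mathcal I\le C\mathcal H^2$.

*Proof.* We first derive from Lemma 3.2 the case of the variance inequality of [DM] that we need. Take a truncation which is the identity on the ranges of $u$ and $v$. Polar coordinates give

$$\iint_{Y\times Y}|v(y)-v(y')|^2dy\,dy'\le C\int_{S^1}\int_{e^\perp}\mathcal V_{L_{e,z}}(v)^2dz\,de\le C\mathcal I.$$

Since $\nu$ is uniform, $\int(v-\bar v)^2\nu\le C\mathcal I$, where $\bar v:=\int v\,\nu$. By (2.2) and (3.1) we also have $(u_i-v)^2\le C(u_1-u_0)$. Consequently

$$\int(u-\bar v)^2(\mu_0+\mu_1)=\sum_{i=0,1}\int(u_i-\bar v)^2\,\nu\le C\mathcal I.$$

The Cauchy-Schwarz inequality now gives

$$\mathcal I=\int(u-\bar v)\big(\sqrt{f_1}+\sqrt{f_0}\big)\big(\sqrt{f_1}-\sqrt{f_0}\big)dx\le C\mathcal I^{1/2}\mathcal H.\qquad\square$$

## 7. Formulation in terms of computational geometry

Let $\mu_h=\sum_{i=1}^Nm_i\delta_{x_i}$ be a probability measure, with distinct points $x_i\in X$. A vector $\boldsymbol\phi\in\mathbb R^N$ defines the function $\psi(y):=\max_i(x_i\cdot y-\boldsymbol\phi_i)$ on $\bar Y$ and the Laguerre cells $F_i:=\{\nabla\psi=x_i\}$. Its residual in the discrete Monge-Ampère equation is

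$$r(\boldsymbol\phi):=\frac12\sum_{i=1}^N|\nu(F_i)-m_i|.$$

**Corollary 7.1.** *Under the assumptions of Theorem 1.3, and with the same constant,*

$$\|\nabla\psi^*-T_{\mu_h}\|_{L^2(X)}\le C\,\omega_n(r(\boldsymbol\phi)).$$

*Suppose that $n\ge3$ and $g$ is bounded, or that $n=2$ and $(X,Y,\nu)$ is as in Theorem 1.2. Then no such estimate holds, uniformly in $\mu_h$ and $\boldsymbol\phi$, with a non-decreasing modulus which is $o(\omega_n)$ at $0$.*

*Proof.* The estimate is Theorem 1.3 for the measures $\mu_h$ and $\sum\nu(F_i)\delta_{x_i}$.

For the second statement, take the densities $f_0,f_1$ of Theorem 1.1 or Theorem 1.2. Discretize both on the same tessellation of $X$, moving the mass of each cell to one point of that cell, as in [B]. This does not increase the total variation distance. Let $\mu_h$ be the discretization of $f_1$. The function $\psi_\mu$ for the discretization $\mu$ of $f_0$ is a maximum of affine functions with slopes $x_i$, so it is given by a vector $\boldsymbol\phi$. This vector has residual at most $Ct$. As the mesh size tends to zero, the two maps converge in $L^2(X)$ to $T_{f_0}$ and $T_{f_1}$, by point 4 of Section 2.1. On a fine enough mesh their distance is therefore at least $c\,\omega_n(t)$. $\square$
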